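\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cB{\mathcal{B}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cI{\mathcal{I}}
\def\cN{\mathcal{N}}
\def\Bin{\mathrm{Bin}}
\def\Var{\mathrm{Var}}
\def\OP{O_{\mathrm P}}
\def\toP{\to_{\mathrm P}}
\def\tod{\to_{\mathrm d}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Short proofs for a hybrid model of zero-inflated proportion data}
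\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper gives short proofs of the limit theorems for the hybrid model of Zheng, Li, Jiang and Dong, in which a binomial regression is switched off outside an unknown suitability region.
The main theorem concerns a kernel estimator of that region.
We reduce misclassification at a point to the sign of one sum of independent variables, and a single exponential moment then gives both consistency and the convergence rate.
Under the original assumptions, the rate improves from $(\log n/n)^{\alpha/(\alpha d+1)}$ to $n^{-\alpha/(\alpha d+1)}$.
For the regression coefficient, one expansion of the likelihood ratio gives both the rate and asymptotic normality, without the original Lindeberg condition.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:introduction}

An observed proportion can be zero for two reasons. Every trial may have failed by chance, or success may have been impossible at the given covariates. The hybrid model of \citet{zheng2026} separates the two by multiplying a logistic success probability by the indicator of an unknown set $S^*$. The coefficient is fitted to the positive outcomes. The set is then estimated by smoothing reweighted indicators of positivity and applying a threshold.

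Their leading example is a trawl survey in which cod are almost never caught in warm water. The example also shows where the mathematical difficulty lies. In suitable water where cod are scarce, a positive haul is rare and receives a large weight. The variables being smoothed are therefore not uniformly bounded. They are also dependent, since all the weights use the same fitted coefficient, and the denominator of the smoother is small wherever the covariates are sparse. We show that one short calculation handles these three problems.

\subsection{Related work}\label{subsec:related}

Three lines of work are relevant. The first concerns the model. Zero-inflated regression \citep{lambert1992,hall2000} generates structural zeros by random mixing, and \citet{zheng2026} replace the mixing by a deterministic region. The model, the estimators and the assumptions below are theirs. So is the idea of comparing fitted and true weights multiplicatively, which we reuse and prove again. We know of no proofs of their theorems other than their own.

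The second concerns local classification rules. Writing a kernel rule as the sign of an unnormalized sum is classical \citep[Chapter~10]{devroye1996}, and rates for such rules are studied by \citet{kohler2007} and \citet{doring2015}. \citet[Lemma~3.1]{audibert2007} integrate a pointwise exponential inequality against a margin condition without losing a logarithm, and \citet{gadat2014} control regions of low density by a tail condition. Closest to our argument is that of \citet{csaji2023} for partitioning rules with bounded labels and covariates. They bound the probability that a cell sum has the wrong sign and reduce the resulting spatial integral to one dimension. We follow this general plan, using the exponential moment calculation behind Bernstein's inequality.

The third concerns likelihood theory in exponential families. Our treatment of the coefficient, by concavity and the moment generating function of the score, is the method of \citet{fahrmeir1985} for generalized linear models with natural link. We carry it out in full for the truncated binomial family. No theorem from these three lines of work is used in our proofs.

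For the error $\cE(\hat S)$ of the support estimate with bandwidth $h$, \citet[Theorem~3]{zheng2026} prove consistency and the rate
\begin{equation}\label{eq:old}
\cE(\hat S)=\OP\biggl(h+\Bigl(\frac{\log(1/h)}{nh^d}\Bigr)^{\alpha}\biggr).
\end{equation}
They analyze the smoother as a ratio, once for each conclusion. Consistency comes from separate limits for the numerator and the denominator at Lebesgue points. The rate comes from conditioning on the design, bounding the normalized weights by a count of nearby points, applying a Chernoff bound and averaging over that count. We clear the denominator at the start, which makes all of these steps unnecessary, and obtain
\[
\cE(\hat S)=\OP\bigl(h+(nh^d)^{-\alpha}\bigr).
\]

\subsection{Contributions}\label{subsec:contributions}

We prove all three theorems of \citet{zheng2026} and keep their theorem numbers.
\begin{itemize}
\item Both parts of the main result, Theorem~\ref{thm:support}, follow from one finite-sample inequality, Proposition~\ref{prop:bound}. Its only concentration tool is Markov's inequality combined with $e^u\le1+u+u^2$ for $u\le1$.
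\item Theorems~\ref{thm:consistency} and~\ref{thm:normality} follow from one Taylor formula for the log-likelihood ratio. No preliminary rate and no explicit formula for the truncated variance are needed.
\item The shorter proofs give stronger statements. The logarithm in \eqref{eq:old} disappears, and so does the Lindeberg condition for asymptotic normality.
\end{itemize}

\subsection{Organization}\label{subsec:organization}

Section~\ref{sec:methodology} recalls the model and records its elementary properties, and Section~\ref{sec:estimation} defines the estimators. The theorems are stated in Section~\ref{sec:theoretical}, and Section~\ref{sec:discussion} compares the old and new arguments. Appendix~\ref{app:prop} proves the propositions and Appendix~\ref{app:thm} the theorems. The whole proof of the main theorem consists of Appendices~\ref{app:weight}, \ref{app:bound} and~\ref{app:support}.

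\subsection{Notations}\label{subsec:notations}

The dimension $d$ is fixed. The Euclidean and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\cB(x,r)$ is the closed ball with center $x$ and radius $r$. Indicators are written $\I(\cdot)$ or $\I_S$, symmetric differences $A\triangle B$, and boundaries $\partial A$. Stars mark true quantities and hats mark estimates. The arrows $\toP$ and $\tod$ stand for convergence in probability and in distribution. All sets, kernels and estimators are measurable. For $t\in\R$ and an integer $m\ge1$, put
\[
\sigma(t):=\frac1{1+e^{-t}},\qquad \rho_m(t):=1-(1-\sigma(t))^m .
\]

\section{Methodology}\label{sec:methodology}

An observation $(X,Y;m)$ consists of a covariate $X\in\R^d$, a proportion $Y$ and a number of trials $m\ge1$, which may be fixed or random. The hybrid model is
\begin{equation}\label{eq:model}
mY\mid (X,m)\sim\Bin\bigl(m,\ \sigma(X^\top\theta^*)\,\I_{S^*}(X)\bigr),
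\end{equation}
where $\theta^*\in\R^d$ and $S^*\subseteq\R^d$ are unknown.

\subsection{Debiased log-likelihood function}\label{subsec:debiased}

A positive outcome can occur only inside $S^*$. Its debiased log-likelihood is
\[
\ell_+(\theta;X,Y,m):=Y\log\sigma(X^\top\theta)+(1-Y)\log\bigl(1-\sigma(X^\top\theta)\bigr)-\frac1m\log\rho_m(X^\top\theta).
\]
Since $\sigma(t)=e^t/(1+e^t)$, this can be written as
\begin{equation}\label{eq:canonical}
m\,\ell_+(\theta;X,Y,m)=mY\,X^\top\theta-A_m(X^\top\theta),\qquad A_m(t):=\log\bigl((1+e^t)^m-1\bigr).
\end{equation}

\begin{proposition}\label{prop:family}
The law $\Bin(m,\sigma(t))$, conditioned to be positive, has probabilities
\[
P_{m,t}(k)=\binom mk e^{kt-A_m(t)},\qquad k=1,\dots,m.
\]
Its mean is $A_m'(t)$ and its variance is $A_m''(t)\in[0,m]$.
\end{proposition}

\noindent
Thus \eqref{eq:canonical} is the exact log-likelihood of a positive count, up to a term free of $\theta$.

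\subsection{Reweighted support recovery}\label{subsec:reweighted}

Model~\eqref{eq:model} gives $\P(Y>0\mid X,m)=\rho_m(X^\top\theta^*)\I_{S^*}(X)$. The reweighted outcome $Z^*:=\I(Y>0)/\rho_m(X^\top\theta^*)$ therefore satisfies
\begin{equation}\label{eq:moments}
\E(Z^*\mid X,m)=\I_{S^*}(X),\qquad
\E\bigl((Z^*)^2\mid X,m\bigr)=\frac{\I_{S^*}(X)}{\rho_m(X^\top\theta^*)}.
\end{equation}
We need two properties of $\rho_m$, both uniform in $m$.

\begin{proposition}\label{prop:weight}
For all $m\ge1$ and $t,t'\in\R$,
\[
\sigma(t)\le\rho_m(t)\le1,\qquad |\log\rho_m(t)-\log\rho_m(t')|\le|t-t'|.
\]
\end{proposition}

\section{Estimation}\label{sec:estimation}

The data are independent triples $(X_i,Y_i;m_i)$, $i=1,\dots,n$, each satisfying \eqref{eq:model}. The numbers of trials need not be bounded or identically distributed.

\subsection{Estimating the coefficient}

Let $\cI:=\{i:Y_i>0\}$ and $M:=\sum_{i\in\cI}m_i$. The estimate $\hat\theta$ is the maximizer over $\R^d$ of
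\[
L_+(\theta):=\frac1M\sum_{i\in\cI}m_i\,\ell_+(\theta;X_i,Y_i,m_i).
\]
It may be defined arbitrarily when there is no unique maximizer. By \eqref{eq:canonical},
\begin{equation}\label{eq:hessian}
H(\theta):=-\nabla^2L_+(\theta)=\frac1M\sum_{i\in\cI}A_{m_i}''(X_i^\top\theta)\,X_iX_i^\top .
\end{equation}

\subsection{Recovering the suitability region}

Take a kernel $K$, a bandwidth $h$ and a threshold $\tau\in(0,1)$, and write $K_h(u):=h^{-d}K(u/h)$. With the convention $0/0=0$, the support estimate is given by
\[
\hat Z_i:=\frac{\I(Y_i>0)}{\rho_{m_i}(X_i^\top\hat\theta)},\qquad
\hat Z(x):=\frac{\sum_{i=1}^nK_h(X_i-x)\hat Z_i}{\sum_{i=1}^nK_h(X_i-x)},\qquad
\hat S:=\{x:\hat Z(x)>\tau\}.
\]
We write $Z_i^*$ for $\hat Z_i$ with $\theta^*$ in place of $\hat\theta$.

\section{Theoretical results}\label{sec:theoretical}

We treat the coefficient first and the region second. Assumptions~\ref{ass:design}--\ref{ass:limit} below are Assumptions~2--4 of \citet{zheng2026}, and Assumptions~\ref{ass:density}--\ref{ass:kernel} are their Assumptions~6--8. We do not use their Assumption~1, that $m_i\ge2$, or their Assumption~5, the Lindeberg condition.

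\subsection{Asymptotic behavior of the coefficient vector}\label{subsec:theta}

Let $\cF_n$ be the $\sigma$-field generated by $\cI$ and $\{(X_i,m_i):i\in\cI\}$. It determines $M$ and $H$. The first two assumptions give curvature near $\theta^*$ and limit the size of the covariates.

\begin{assumption}\label{ass:design}
For some constants $c,r>0$, the smallest eigenvalue of $H(\theta)$ exceeds $c$ at every $\theta\in\cB(\theta^*,r)$.
\end{assumption}

\begin{assumption}\label{ass:covariate}
For some constant $B$, we have $M^{-1}\sum_{i\in\cI}m_i\|X_i\|_2^2\le B$.
\end{assumption}

\begin{remark}
The proofs use the model only through the law of the counts given $\cF_n$, so they apply equally to a fixed design or conditionally on $\cI$. We take $M\ge1$ and Assumptions~\ref{ass:design}--\ref{ass:covariate} to hold almost surely. If they hold only with probability tending to one, condition on the event that they do. This event lies in $\cF_n$, so the law given $\cF_n$ is unchanged.
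\end{remark}

\begin{theorem}\label{thm:consistency}
Let Assumptions~\ref{ass:design} and~\ref{ass:covariate} hold, and let $M\to\infty$ in probability. Then the probability that $L_+$ has a unique maximizer in $\R^d$ tends to one, and
\[
\|\hat\theta-\theta^*\|_2=\OP(M^{-1/2}).
\]
\end{theorem}

A limit for the Hessian is enough to obtain a limit law.

\begin{assumption}\label{ass:limit}
For some continuous function $J$ with positive definite values,
\[
\sup_{\theta\in\cB(\theta^*,r)}\|H(\theta)-J(\theta)\|_F\toP0 .
\]
\end{assumption}

\begin{theorem}[Asymptotic normality]\label{thm:normality}
If Assumption~\ref{ass:limit} is added to the hypotheses of Theorem~\ref{thm:consistency}, then
\[
\sqrt M(\hat\theta-\theta^*)\tod\cN\bigl(0,J^{-1}(\theta^*)\bigr).
\]
\end{theorem}

\begin{remark}
The Lindeberg condition does not follow from these hypotheses. Take $d=1$ and a fixed design with one positive observation, $X_1=1$ and $m_1=M\to\infty$. Then $H\to\sigma'$ uniformly on compact sets, so Theorem~\ref{thm:normality} applies. The normalized score is a single summand with a nondegenerate limit, so the Lindeberg condition fails.
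\end{remark}

\subsection{Consistency of the support estimate}\label{subsec:support}

In this subsection, $\hat\theta$ may be any estimator, including one computed from the same data. We put $\epsilon:=\|\hat\theta-\theta^*\|_2$. The covariates $X_i$ have a common law $F$, and $X$ denotes a variable with this law.

\begin{definition}
For $S\subseteq\R^d$, the recovery error is $\cE(S):=F(S\triangle S^*)$.
\end{definition}

\begin{assumption}\label{ass:density}
The law $F$ has a Lebesgue density $f$ and a finite second moment.
\end{assumption}

The rate depends on the mass of the boundary layer and of the region with few expected positives. These sets are
\[
\partial_hS^*:=\{x:\cB(x,h)\cap\partial S^*\ne\emptyset\},\qquad
L_{h,s}:=\{x:\sigma(x^\top\theta^*)F(\cB(x,h))<sh^d\}.
\]

\begin{assumption}\label{ass:rate}
For some $C,\alpha>0$ and all $h,s\in(0,1]$,
\[
F(\partial_hS^*)\le Ch,\qquad F(L_{h,s})\le C(s^\alpha+h).
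\]
\end{assumption}

\begin{assumption}\label{ass:kernel}
The kernel integrates to one, and $\kappa\,\I_{\cB(0,1/2)}\le K\le\bar\kappa\,\I_{\cB(0,1)}$ for some $0<\kappa\le\bar\kappa<\infty$.
\end{assumption}

One deterministic function measures how easy it is to classify a point. For an integrable $\psi$, write $\psi_h(x):=\int K_h(y-x)\psi(y)\,dy$. Let $g:=f\,\I_{S^*}$ and $\gamma:=\frac12\min\{1-\tau^{1/2},\tau^{3/2}\}$, and define
\[
b_h(x):=|g_h(x)-\I_{S^*}(x)f_h(x)|,\qquad
q_h(x):=\sigma(x^\top\theta^*)\max\{\gamma f_h(x)-b_h(x),\,0\}.
\]
Here $f_h(x)$ is the kernel mass around $x$, and $b_h(x)$ is the part of that mass on which $\I_{S^*}$ differs from $\I_{S^*}(x)$.

\begin{proposition}\label{prop:bound}
Let Assumptions~\ref{ass:density} and~\ref{ass:kernel} hold, and put $\eta:=\frac12\log(1/\tau)$ and $a:=\gamma e^{-\|\theta^*\|_2}/\bar\kappa$. For every $n\ge1$ and $h\in(0,1]$, there is a random variable $R\ge0$ such that
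\begin{equation}\label{eq:bound}
\cE(\hat S)\le F\{x:\epsilon(\|x\|_2+1)>\eta\}+R,\qquad
\E R\le\E\exp\{-anh^dq_h(X)\}.
\end{equation}
\end{proposition}

\noindent
The limit of $q_h(X)$ now gives consistency, and its lower tail gives the rate.

\begin{theorem}\label{thm:support}
Let Assumptions~\ref{ass:density} and~\ref{ass:kernel} hold, fix $\tau\in(0,1)$, and let $h_n\to0$ with $nh_n^d\to\infty$.
\begin{enumerate}
\item[(i)] If $\hat\theta\toP\theta^*$, then $\cE(\hat S)\toP0$.
\item[(ii)] If Assumption~\ref{ass:rate} holds and $\|\hat\theta-\theta^*\|_2=\OP(n^{-1/2})$, then
\[
\cE(\hat S)=\OP\bigl(h_n+(nh_n^d)^{-\alpha}\bigr).
\]
In particular, $h_n\asymp n^{-\alpha/(\alpha d+1)}$ gives $\cE(\hat S)=\OP\bigl(n^{-\alpha/(\alpha d+1)}\bigr)$.
\end{enumerate}
\end{theorem}

\begin{remark}
This contains every assertion of Theorem~3 of \citet{zheng2026}. Part~(i) is the same. Part~(ii) implies \eqref{eq:old}, because $\log(1/h_n)\ge1$ for large $n$, and it does not need their condition $nh_n^d/\log(1/h_n)\to\infty$. For their bandwidth $h_n\asymp(\log n/n)^{\alpha/(\alpha d+1)}$, we have $(nh_n^d)^{-\alpha}\asymp h_n/(\log n)^\alpha$, which gives their final conclusion $\cE(\hat S)=\OP(h_n)$.
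\end{remark}

\section{Discussion}\label{sec:discussion}

Deciding whether $x\in\hat S$ requires only the sign of $\hat Z(x)-\tau$, and the denominator of the smoother does not affect that sign. Once it is cleared and the true weights are substituted, each observation contributes one independent term. The randomness of the covariates and of the outcomes can then be averaged in the same expectation. Table~\ref{tab:compare} lists what this replaces, together with the changes for the coefficient.

\begin{table}[ht]
\centering\small
\begin{tabular}{l p{0.41\textwidth} p{0.36\textwidth}}
\toprule
Theorem & \citet{zheng2026} & This paper\\
\midrule
1 & A preliminary $M^{-1/4}$ rate, refined by a second expansion & One expansion, \eqref{eq:taylor}\\[4pt]
2 & Explicit covariance identity and the Lindeberg--Feller theorem & The exponential of \eqref{eq:taylor} has mean one; continuity theorem\\[4pt]
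3(i) & Lebesgue differentiation for three functions, two variance bounds and a limit of ratios & Inequality \eqref{eq:chernoff} and continuity of translation in $L^1$\\[4pt]
3(ii) & Conditioning on the design, a bound on normalized weights, a Chernoff bound, a binomial average and a logarithmic cutoff & The same inequality and one tail integral\\
\bottomrule
\end{tabular}
\caption{Main steps of the two sets of proofs. Both proofs of Theorem~\ref{thm:support} begin with the same comparison of fitted and true weights.}
\label{tab:compare}
\end{table}

The proof of Theorem~\ref{thm:support} uses the binomial model only through \eqref{eq:moments} and Proposition~\ref{prop:weight}. It therefore applies to other outcome models whose probability of a positive value satisfies the same two bounds. We have proved upper bounds only, and we do not claim that the rate is minimax.

\begin{thebibliography}{99}

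\bibitem[Audibert and Tsybakov(2007)]{audibert2007}
J.-Y. Audibert and A.~B. Tsybakov.
Fast learning rates for plug-in classifiers.
\emph{The Annals of Statistics}, 35(2):608--633, 2007.

\bibitem[Cs\'aji et~al.(2023)]{csaji2023}
B.~Cs. Cs\'aji, L.~Gy\"orfi, A.~Tam\'as, and H.~Walk.
On rate-optimal partitioning classification from observable and from privatised data.
arXiv:2312.14889, 2023.

\bibitem[Curtiss(1942)]{curtiss1942}
J.~H. Curtiss.
A note on the theory of moment generating functions.
\emph{The Annals of Mathematical Statistics}, 13(4):430--433, 1942.

\bibitem[Devroye et~al.(1996)]{devroye1996}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[D\"oring et~al.(2015)]{doring2015}
M.~D\"oring, L.~Gy\"orfi, and H.~Walk.
Exact rate of convergence of kernel-based classification rule.
In S.~Matwin and J.~Mielniczuk, editors, \emph{Challenges in Computational Statistics and Data Mining}. Springer, 2015.

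\bibitem[Fahrmeir and Kaufmann(1985)]{fahrmeir1985}
L.~Fahrmeir and H.~Kaufmann.
Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models.
\emph{The Annals of Statistics}, 13(1):342--368, 1985.

\bibitem[Gadat et~al.(2014)]{gadat2014}
S.~Gadat, T.~Klein, and C.~Marteau.
Classification with the nearest neighbor rule in general finite dimensional spaces: necessary and sufficient conditions.
arXiv:1411.0894, 2014.

\bibitem[Hall(2000)]{hall2000}
D.~B. Hall.
Zero-inflated Poisson and binomial regression with random effects: a case study.
\emph{Biometrics}, 56(4):1030--1039, 2000.

\bibitem[Kohler and Krzy\.zak(2007)]{kohler2007}
M.~Kohler and A.~Krzy\.zak.
On the rate of convergence of local averaging plug-in classification rules under a margin condition.
\emph{IEEE Transactions on Information Theory}, 53(5):1735--1742, 2007.

\bibitem[Lambert(1992)]{lambert1992}
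D.~Lambert.
Zero-inflated Poisson regression, with an application to defects in manufacturing.
\emph{Technometrics}, 34(1):1--14, 1992.

\bibitem[Zheng et~al.(2026)]{zheng2026}
Y.~Zheng, Q.~Li, B.~Jiang, and P.~Dong.
A hybrid model for zero-inflated proportion data.
arXiv:2611.09432, 2026.

\end{thebibliography}

\appendix

\section{Proofs of propositions}\label{app:prop}

\subsection{Proof of Proposition~\ref{prop:family}}

\begin{proof}
Let $p=\sigma(t)$ and $T\sim\Bin(m,p)$. The probability $\P(T=k)$ is proportional to $\binom mke^{kt}$, and these numbers sum to $e^{A_m(t)}$ over $k\ge1$. This gives the formula for $P_{m,t}$. Differentiating $\sum_kP_{m,t}(k)=1$ once and twice in $t$ gives the mean and the variance. Finally, since $\P(T>0)\ge p$,
\[
\Var(T\mid T>0)\le\E\bigl((T-mp)^2\mid T>0\bigr)\le\frac{mp(1-p)}{\P(T>0)}\le m.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weight}}\label{app:weight}

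\begin{proof}
The first claim follows from $0\le(1-\sigma)^m\le1-\sigma$. For the second, $e^{-t}\sigma(t)=1-\sigma(t)$ and the geometric sum give
\[
e^{-t}\rho_m(t)=\sum_{k=1}^m(1-\sigma(t))^k .
\]
Hence $\log\rho_m(t)-t$ is decreasing, while $\log\rho_m(t)$ is increasing.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bound}}\label{app:bound}

\begin{proof}
For $x\in\R^d$, put $k_i:=K_h(X_i-x)$ and
\[
T(x):=\sum_{i=1}^nk_iV_i,\qquad
V_i:=\begin{cases}\tau^{1/2}-Z_i^*,&x\in S^*,\\ Z_i^*-\tau^{3/2},&x\notin S^*.\end{cases}
\]
The summands are independent, and $k_i>0$ implies $\|X_i-x\|_2\le1$. We take $R:=F\{x:T(x)\ge0\}$.

\medskip
\noindent\textbf{Step 1: Reduce an error to a sign.}
Suppose that $\epsilon(\|x\|_2+1)\le\eta$. When $k_i>0$, we have $|X_i^\top(\hat\theta-\theta^*)|\le\eta$, so Proposition~\ref{prop:weight} gives $\tau^{1/2}Z_i^*\le\hat Z_i\le\tau^{-1/2}Z_i^*$. Clearing the denominator of $\hat Z(x)$, we obtain
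\begin{align*}
x\in S^*\setminus\hat S&\implies 0\le\textstyle\sum_ik_i(\tau-\hat Z_i)\le\tau^{1/2}\,T(x),\\
x\in\hat S\setminus S^*&\implies 0\le\textstyle\sum_ik_i(\hat Z_i-\tau)\le\tau^{-1/2}\,T(x).
\end{align*}
Both lines remain true when every $k_i$ is zero. This proves the first inequality in \eqref{eq:bound}.

\medskip
\noindent\textbf{Step 2: Bound the probability of that sign.}
Fix $x$ and let $p:=e^{-\|\theta^*\|_2}\sigma(x^\top\theta^*)$. When $k_i>0$, Proposition~\ref{prop:weight} gives $p\le\rho_i:=\rho_{m_i}(X_i^\top\theta^*)\le1$. In that case $V_i\le1/p$. Moreover $V_i=\pm(Z_i^*-t)$ with $t\in(0,1)$, so \eqref{eq:moments} gives
\[
\E(V_i^2\mid X_i,m_i)=\I_{S^*}(X_i)\Bigl(\frac1{\rho_i}-2t\Bigr)+t^2\le\frac1p .
\]
Let $U_i:=\lambda k_iV_i$ with $\lambda:=\gamma ph^d/\bar\kappa$, chosen so that $0\le\lambda k_i\le\gamma p$. Since $\E k_i=f_h(x)$ and $\E(k_iZ_i^*)=g_h(x)$, the definitions of $\gamma$ and $b_h$ give
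\[
U_i\le1,\qquad
\E U_i\le\lambda\bigl(b_h(x)-2\gamma f_h(x)\bigr),\qquad
\E U_i^2\le\frac{\E(\lambda k_i)^2}{p}\le\lambda\gamma f_h(x).
\]
As $e^u\le1+u+u^2$ for $u\le1$, we have $\E e^{U_i}\le\exp(\E U_i+\E U_i^2)$. By Markov's inequality and independence,
\begin{equation}\label{eq:chernoff}
\P\bigl(T(x)\ge0\bigr)\le\prod_{i=1}^n\E e^{U_i}\le\exp\bigl\{-n\lambda\bigl(\gamma f_h(x)-b_h(x)\bigr)\bigr\}.
\end{equation}
The probability is also at most one, and $\lambda=ah^d\sigma(x^\top\theta^*)$. It is therefore at most $\exp\{-anh^dq_h(x)\}$. Integrating against $F$ and using Tonelli's theorem proves the second inequality in \eqref{eq:bound}.
\end{proof}

\section{Proofs of theorems}\label{app:thm}

\subsection{Proof of Theorem~\ref{thm:consistency}}

\begin{proof}
Conditioning on $\cF_n$ restricts each observation separately. Given $\cF_n$, the counts $m_iY_i$, $i\in\cI$, are thus independent with laws $P_{m_i,X_i^\top\theta^*}$. By \eqref{eq:hessian}, Proposition~\ref{prop:family} and Assumption~\ref{ass:covariate},
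\begin{equation}\label{eq:trace}
H(\theta)\succeq0,\qquad\tr H(\theta)\le B\qquad\text{for all }\theta\in\R^d.
\end{equation}
The normalized score
\[
W:=\sqrt M\,\nabla L_+(\theta^*)=\frac1{\sqrt M}\sum_{i\in\cI}\bigl(m_iY_i-A_{m_i}'(X_i^\top\theta^*)\bigr)X_i
\]
has conditionally independent, centered summands. Hence $\E(\|W\|_2^2\mid\cF_n)=\tr H(\theta^*)\le B$, and $W=\OP(1)$. For $u\in\R^d$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
M\Bigl[L_+\Bigl(\theta^*+\frac u{\sqrt M}\Bigr)-L_+(\theta^*)\Bigr]=u^\top W-Q(u),
\end{equation}
where $Q(u):=\int_0^1(1-t)\,u^\top H(\theta^*+tu/\sqrt M)\,u\,dt$.

Let $\hat u$ maximize \eqref{eq:taylor} over the ball $\|u\|_2\le r\sqrt M$. Comparing with $u=0$ and using Assumption~\ref{ass:design}, we get
\[
\frac c2\|\hat u\|_2^2\le Q(\hat u)\le\hat u^\top W,\qquad\text{so}\qquad\|\hat u\|_2\le\frac2c\|W\|_2=\OP(1).
\]
With probability tending to one, $\hat u$ is therefore interior to the ball. The function \eqref{eq:taylor} is concave on $\R^d$ and strictly concave on the ball, so an interior maximizer is its unique global maximizer. On this event $\hat u=\sqrt M(\hat\theta-\theta^*)$.
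\end{proof}

\subsection{Proof of Theorem~\ref{thm:normality}}

We use the continuity theorem of \citet{curtiss1942} in the following form, which follows by the Cram\'er--Wold device. If the random vectors $W_n$ have finite moment generating functions and $\E e^{u^\top W_n}\to e^{u^\top\Sigma u/2}$ for every $u\in\R^d$, where $\Sigma$ is a covariance matrix, then $W_n\tod\cN(0,\Sigma)$.

\begin{proof}
Fix $u$. By \eqref{eq:canonical} and Proposition~\ref{prop:family}, the left side of \eqref{eq:taylor} is the log-likelihood ratio of two laws for the positive counts with the same support. Its exponential thus has conditional mean one given $\cF_n$. Since $Q(u)$ is $\cF_n$-measurable,
\[
\E e^{u^\top W}=\E e^{Q(u)} .
\]
By \eqref{eq:trace}, $0\le Q(u)\le B\|u\|_2^2/2$, and by Assumption~\ref{ass:limit}, $Q(u)\toP u^\top J(\theta^*)u/2$. Bounded convergence and the continuity theorem give $W\tod\cN(0,J(\theta^*))$.

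With probability tending to one, $\nabla L_+(\hat\theta)=0$, which means that
\[
W=\Bigl[\int_0^1H\bigl(\theta^*+t(\hat\theta-\theta^*)\bigr)\,dt\Bigr]\sqrt M(\hat\theta-\theta^*).
\]
The matrix in brackets tends to $J(\theta^*)$ in probability, by Theorem~\ref{thm:consistency} and Assumption~\ref{ass:limit}. Slutsky's theorem gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:support}}\label{app:support}

\begin{proof}
Write $h=h_n$, which is at most one for large $n$. We bound the two terms in Proposition~\ref{prop:bound}.

\medskip
\noindent\textbf{Part (i).}
The first term in \eqref{eq:bound} is a deterministic function of $\epsilon$ that vanishes as $\epsilon\to0$, so it tends to zero in probability. For every integrable $\psi$, continuity of translation in $L^1(\R^d)$ gives
\[
\|\psi_h-\psi\|_{L^1}\le\sup_{\|v\|_2\le h}\|\psi(\cdot+v)-\psi\|_{L^1}\to0 .
\]
Thus $f_h\to f$ and $b_h\le|g_h-g|+|f_h-f|\to0$ in $L^1$. As $F$ has a density, these limits also hold in $F$-probability, and
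\[
q_h(X)\toP\gamma\,\sigma(X^\top\theta^*)f(X).
\]
The limit is positive almost surely, and $nh^d\to\infty$. Bounded convergence in \eqref{eq:bound} gives $\E R\to0$, so $R\toP0$.

\medskip
\noindent\textbf{Part (ii).}
By Markov's inequality for $F$, the first term in \eqref{eq:bound} is at most $\epsilon^2\eta^{-2}\,\E(\|X\|_2+1)^2=\OP(1/n)$. This is $\OP(h)$, because $nh\ge nh^d\to\infty$.

Let $s\in(0,1]$ and $x\notin\partial_hS^*\cup L_{h/2,s}$. The ball $\cB(x,h)$ is connected and misses $\partial S^*$, so $\I_{S^*}$ is constant on it and $b_h(x)=0$. By Assumption~\ref{ass:kernel},
\[
q_h(x)\ge\gamma\kappa h^{-d}\,\sigma(x^\top\theta^*)F(\cB(x,h/2))\ge a_1s,\qquad a_1:=2^{-d}\gamma\kappa .
\]
Assumption~\ref{ass:rate} therefore gives $\P(q_h(X)<a_1s)\le C(s^\alpha+2h)$. We may assume $C\ge1$, and then this bound also holds for $s>1$. Put $\Lambda:=aa_1nh^d$. Since $e^{-z}=\int_0^\infty e^{-t}\,\I(z<t)\,dt$ for $z\ge0$,
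\[
\E R\le\int_0^\infty e^{-t}\,\P\Bigl(q_h(X)<\frac{a_1t}{\Lambda}\Bigr)dt
\le C\bigl(\Gamma(\alpha+1)\Lambda^{-\alpha}+2h\bigr).
\]
Hence $R=\OP(h+(nh^d)^{-\alpha})$. The two terms have the same order when $h\asymp n^{-\alpha/(\alpha d+1)}$.
\end{proof}

\end{document}
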